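# Beyond the Cube-Root Rate in Stochastic First Price Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer takes part in $T$ first-price auctions. She knows neither the mean value of the item, which she samples only by winning, nor the distribution $F$ of the highest opposing bid. Achddou, Cappé and Garivier (2021) obtained regret $O(T^{1/3+\epsilon})$ when $F$ is log-concave and regular and the opposing bid is always disclosed. We give a strategy that sees the opposing bid only after a loss and has regret $O(T^{1/3}\log^{2/3}T)$ under their assumptions. Without any tuning, the same strategy has regret $O\big(T^{1/(2\beta+1)}(\log T)^{2\beta/(2\beta+1)}\big)$ when the density has smoothness $\beta>1$ at the optimal bid, and $O(\log^4T)$ when it is analytic there. The earlier algorithm has regret $\Omega(T^{1/3})$ on each of these smoother instances. For every finite $\beta\ge1$, our rate is optimal among adaptive strategies, including the logarithmic factor. We also determine the cost of keeping a guarantee for arbitrary $F$.

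## 1 Introduction

In a first-price auction, the right amount of bid shading depends on the density of the opposing bids at one point. Maximizing an empirical utility estimates that density only implicitly, and gains nothing from its smoothness. It also needs the opposing bids on both sides of the optimum, whereas an auctioneer may publish only the winning bid. This paper removes both limitations with one strategy.

**Model.** The values $V_t\in[0,1]$ are i.i.d. with mean $v$. The highest opposing bids $M_t\in[0,1]$ are i.i.d. with CDF $F$, and independent of the values. Both $v$ and $F$ are unknown. At time $t$ the buyer bids $B_t\in[0,1]$. If $M_t\le B_t$, she pays $B_t$, and she receives and observes $V_t$. Under *full feedback* she always observes $M_t$. Under *censored feedback* she observes it only if $M_t>B_t$.

Let $U(b)=(v-b)F(b)$, let $b^*$ be its largest maximizer, and let $u^*=U(b^*)$. We assume $u^*>0$ throughout. The gap of a bid and the regret are
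$$G(b)=u^*-U(b),\qquad R_T=\mathbb E\sum_{t=1}^TG(B_t).$$

**Related Works.** The main theorem of Achddou et al. (2021) assumes full feedback and the following hypothesis.

> **(H)** $F$ is continuously differentiable and strictly log-concave, and $F(b^*)>0$. For some $\Delta>0$, the density $f$ lies between two positive constants on $[b^*-\Delta,b^*+\Delta]$, and $b+F(b)/f(b)$ has a derivative bounded above on $[b^*,b^*+\Delta]$.

It states that their algorithm UCBid1+ has regret $O(T^{1/3+\epsilon})$ for every $\epsilon>0$. We know of no better published bound in this model.

Han, Weissman and Zhou (2025) obtain $\tilde O(\sqrt T)$ regret with censored feedback and observed values. Cesa-Bianchi et al. (2024) treat unknown values under several kinds of feedback, and Foscari, Tullii and Perchet (2026) treat manipulated feedback. The rates in both papers are at least $\sqrt T$. Kumar, Schneider and Sivan (2024) reach logarithmic regret in a different model, with observed random values and finitely many bids.

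In offline pricing, the analogue of $T^{1/3}$ is the $\tilde\Theta(\epsilon^{-3/2})$ sample complexity of Huang, Mansour and Roughgarden (2018). Kernel smoothing for learning a price from uncensored samples appears in Segal (2003) and in Croissant, Abeille and Calauzènes (2020). Marla, Xu and Zhou (2026) study reserve prices offline, with a fixed censoring level. They use a monotone hazard rate to control the hidden part of a distribution from its visible boundary, and our Lemma 2 rests on the same principle.

We borrow several tools. The bandwidth selection is the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997). The argument for its logarithmic price follows Lepski, and Brown and Low (1996). Our fallback is the monotone elimination of Han et al., with localized confidence radii in the spirit of Achddou et al. Switching to a safe strategy after a failed test is an idea of Bubeck and Slivkins (2012).

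**Contributions.** Section 2 collects properties of the utility. Section 3 introduces the strategy NewtonBid1 and establishes the following comparison.

| Instance | UCBid1+, full feedback | NewtonBid1, censored feedback |
|---|---|---|
| $F$ log-concave | $O(\sqrt{T\log T})$ | $O(T^{1/3}\log T)$ |
| (H) | $O(T^{1/3+\epsilon})$ | $O(T^{1/3}\log^{2/3}T)$ |
| smoothness $\beta>1$ at $b^*$ | $\Omega(T^{1/3})$ | $O\big(T^{\frac1{2\beta+1}}(\log T)^{\frac{2\beta}{2\beta+1}}\big)$ |
| analytic at $b^*$ | $\Omega(T^{1/3})$ | $O(\log^4T)$ |

The two upper bounds for UCBid1+ are due to Achddou et al., and the other entries are proved here. The last two rows need only quadratic growth of the gap, which is weaker than log-concavity. Section 3 also gives matching lower bounds for the two middle rows. Section 4 treats arbitrary $F$. All proofs are in the appendices.

## 2 Properties of the First-Price Utility

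Write $q^*=F(b^*)$ and $d(x,y)=|x-y|+|F(x)-F(y)|$. We extend $F$ by $1$ to the right of $1$, and extend $U$ accordingly. In the upper bounds, the constants $c,C>0$ depend only on a lower bound on $u^*$ and on the parameters $\mu,\beta,L,\rho$ of the assumptions in force.

**Assumption 1.** $\log F:[0,1]\to[-\infty,0]$ is concave.

**Assumption 2.** There is $\mu>0$ such that $G(b)\ge\mu(F(b)-q^*)^2$ on $[0,1]$.

The first claim below is a version, without differentiability, of lemmas of Huang et al. and Achddou et al.

**Lemma 1.** *Assumption 1 implies Assumption 2 with $\mu=u^*/2$. Assumption 2 implies $d(b,b^*)\le C\sqrt{G(b)}$ on $[0,1]$.*

Under censoring, a buyer who bids $b$ cannot compare it with lower bids. Log-concavity lets her bound the cost of overbidding from what she sees above $b$.

**Lemma 2.** *Under Assumption 1, let $b\in[b^*,1]$, $h>0$ and $\theta=(U(b)-U(b+h))/h$. Then*
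$$F(b+h)-F(b)\le h/u^*,\qquad b-b^*\le\theta/u^*,\qquad G(b)\le C(\theta+h)^2 .$$

Smoothness is required only near the optimal bid.

**Assumption 3($\beta$).** There are $L,\rho>0$ such that the following holds.

- If $\beta=1$: $F$ has an $L$-Lipschitz density on $[b^*,b^*+\rho]\subset[0,1]$.
- If $1<\beta<\infty$: $F$ has a density $f$ on $[b^*-\rho,b^*+\rho]\subset[0,1]$, and there are coefficients $|a_i|\le L$ with
$$\Big|f(b^*+z)-\sum_{0\le i<\beta}a_iz^i\Big|\le L|z|^\beta\qquad(|z|\le\rho).$$
- If $\beta=\infty$: $F$ has a density $f$ on the same interval, and $f(b^*+z)=\sum_{i\ge0}a_iz^i$ for $|z|<\rho$, with $|a_i|\le L\rho^{-i}$.

**Lemma 3.** *(H) implies $u^*>0$, Assumption 1 and Assumption 3(1).*

**Lemma 4.** *Suppose that Assumptions 2 and 3($\beta$) hold with $\beta>1$. Let $\alpha=\min(\beta,2)-1$ and $g(b)=(v-b)f(b)-F(b)$. There is $\kappa\in[c,C]$ such that, for $|z|\le\rho/2$,*
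$$|g(b^*+z)+\kappa z|\le C|z|^{1+\alpha},\qquad \big|G(b^*+z)-\tfrac\kappa2z^2\big|\le C|z|^{2+\alpha},\qquad f(b^*+z)\le\tfrac1{u^*}+C|z| .$$

## 3 Regular Bid Distributions

UCBid1+ first bids $1$. It then maximizes $(\hat V_t+\epsilon_t-b)\hat F_t(b)$. Here $\hat F_t$ is the right-continuous empirical CDF of $M_1,\dots,M_{t-1}$, $\hat V_t$ is the mean of the $N_t$ values observed so far, and $\epsilon_t=\sqrt{\gamma\log(t-1)/(2N_t)}$. No sharper analysis can take it below $T^{1/3}$.

**Theorem 5.** *Let $\gamma>1$. On every instance satisfying Assumptions 2 and 3($\beta$) with $\beta\in(1,\infty]$, UCBid1+ has $\liminf_T R_T/T^{1/3}>0$.*

Our strategy instead solves $g(b)=0$ by Newton steps. It estimates the density from the right of the current bid, where the data are not censored.

**Blocks.** For $T\ge8$, set
$$\Lambda=\lceil4\log T\rceil,\qquad m_i=2^i\Lambda^2,\qquad\mathcal B=\{0,1/T,\dots,1\}.$$
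A *block* $(b,m)$ consists of bidding $b\in\mathcal B$ for $m$ consecutive rounds. Its statistics use only these rounds. Let $\eta=\Lambda/m$ and $h=\eta^{1/3}$. Let $N$ be the number of wins, $\hat v$ the mean of the observed values, and $\hat F$ the empirical CDF of the $m$ opposing bids. Under censoring, $\hat F(x)$ is known for every $x\ge b$. Define
$$\hat U(x)=(\hat v-x)\hat F(x),\qquad r(x,y)=4\sqrt{\frac\Lambda N\Big(|x-y|+|\hat F(x)-\hat F(y)|\Big)}+\frac{4\Lambda}N ,$$
with $\hat v=0$ and $r=\infty$ if $N=0$. We say that $y$ *beats* $x$ if $\hat U(y)-\hat U(x)>r(x,y)+h^2$.

**Tests.** Let $\hat D_i=\hat U(b)-\hat U(b+ih)$ and $r_i=r(b,b+ih)$ for $i=1,2$. The block *passes* if all of the following hold:

- (T1) no $y\in\mathcal B$ with $y\ge b$ beats $b$;
- (T2) $\hat D_1\le\Lambda^{1/6}h^2$;
- (T3) $4\hat D_1-\hat D_2\le4r_1+r_2+h^2$.

The first test detects underbidding, and the other two detect overbidding.

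**Pilot.** Play the blocks $(1,\Lambda^4)$ and $(0,\Lambda^4)$. Let $\tilde U(x)=(\hat v-x)\hat F(x)$, with $\hat v$ from the first block and $\hat F$ from the second. Let $b_0$ maximize $\tilde U$ on $\mathcal B$, and set
$$\hat u=\tilde U(b_0),\qquad\underline b=\min\{x\in\mathcal B:\tilde U(x)\ge\hat u/2\},$$
$$\hat\kappa=\Lambda\big[2\tilde U(b_0)-\tilde U(b_0-\Lambda^{-1/2})-\tilde U(b_0+\Lambda^{-1/2})\big].$$

**Density estimate.** With $P_i$ the Legendre polynomials, let
$$K_k(x)=\mathbf 1\{0<x\le1\}\sum_{i=0}^{k-1}(2i+1)P_i(1-2x).$$
In a block $(b,m)$, consider the bandwidths $\mathcal W=\{2^{-i}:i\ge1,\ 2^{-i}\ge h\}$. For $w\in\mathcal W$, set
$$k=k(w)=\Big\lceil\frac{\log\eta}{\log w}\Big\rceil,\qquad\sigma_w=k\sqrt{\frac\eta w},\qquad\hat f_w=\frac1{mw}\sum_{t\in\text{block}}K_k\Big(\frac{M_t-b}w\Big).$$
Let $I_w$ be the closed interval with center $\hat f_w$ and radius $5\sigma_w/\sqrt{\hat u}$. Take the largest $w$ such that $\bigcap_{w'\le w}I_{w'}$ is nonempty, and let $\hat f$ be the midpoint of this intersection. Tying the kernel order to the bandwidth removes the need for an upper bound on $\beta$.

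**Algorithm 1 (Elim).** Start from $b=\underline b$. For $i=0,1,\dots$, play the block $(b,m_i)$. Then replace $b$ by the smallest point of $\mathcal B\cap[b,1]$ that is beaten by no point of $\mathcal B\cap[b,1]$.

**Algorithm 2 (NewtonBid1).** Run the pilot. If $\hat u\le0$ or $\hat\kappa\le0$, switch to Elim. Otherwise, for $j=0,1,\dots$, run *stage* $j$:

1. Play the blocks $(b_j,m_0),\dots,(b_j,m_j)$. As soon as one does not pass, switch to Elim.
2. With the statistics of the last block, let $b_{j+1}$ be a point of $\mathcal B\cap[\underline b,1]$ nearest to
$$b_j+\frac{(\hat v-b_j)\hat f-\hat F(b_j)}{\hat\kappa}.$$

A switch to Elim is permanent, and play stops after $T$ rounds. The horizon is the only input.

**Theorem 6.** *Under censored feedback, NewtonBid1 satisfies all of the following bounds.*

*(a) Under Assumption 1, $R_T\le CT^{1/3}\log T$.*

*(b) Under Assumptions 1 and 3(1), and in particular under (H), $R_T\le CT^{1/3}\log^{2/3}T$.*

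*(c) Under Assumptions 2 and 3($\beta$) with $1<\beta<\infty$,*
$$R_T\le C\,T^{\frac1{2\beta+1}}(\log T)^{\frac{2\beta}{2\beta+1}} .$$

*(d) Under Assumptions 2 and 3($\infty$), $R_T\le C\log^4T$.*

Restarting with doubled horizons gives an anytime strategy that satisfies (a)–(c), and (d) with $\log^5T$. Part (d) covers, for example, the Beta(1,6) instance simulated by Achddou et al. The improvement concerns rates: our constants are large, and we do not claim that the exponent $4$ in (d) is optimal.

Parts (b) and (c) are optimal in the following sense. The *uniform instance* has $V_t\equiv1$ and $F(b)=b$. Let $\mathcal C_\beta(L)$ be the class of instances with $V_t\equiv1$ and $u^*\ge1/4$ that satisfy (H) and Assumption 3($\beta$) with parameters $L$ and $\rho=1/4$. Theorem 6 holds uniformly on this class.

**Theorem 7.** *For each $\beta\in[1,\infty)$ there is $L$ such that every strategy, even with full feedback and known $T$, satisfies*
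$$\liminf_{T\to\infty}\ T^{-\frac1{2\beta+1}}\sup_{\mathcal C_\beta(L)}R_T>0 .$$
*If its regret on the uniform instance is $O(T^\tau)$ for some $\tau<1/(2\beta+1)$, then*
$$\liminf_{T\to\infty}\ T^{-\frac1{2\beta+1}}(\log T)^{-\frac{2\beta}{2\beta+1}}\sup_{\mathcal C_\beta(L)}R_T>0 .$$

Thus any strategy that attains the optimal exponent for some larger smoothness must pay the logarithmic factor in (b) and (c).

## 4 Arbitrary Bid Distributions

UCBid1+ has regret $O(\sqrt{T\log T})$ on every instance. With full feedback, this guarantee can be kept at no cost.

**Theorem 8.** *Under full feedback, let (T1) range over all $y\in\mathcal B$. Then Theorem 6 still holds. In addition, $R_T\le C\sqrt{T\log T}$ on every instance, and $R_T\le CT^{1/3}\log^{2/3}T$ under Assumption 2 alone.*

Under censoring, protection against arbitrary $F$ requires trying lower bids. The next theorem determines the resulting trade-off up to logarithms.

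**Theorem 9.** *Consider censored feedback.*

*(a) For every $\tau\in(0,1/4]$, there is a strategy with $R_T\le CT^{1-2\tau}\log T$ on every instance, which satisfies Theorem 6 with an additional term $CT^\tau\log^{2/3}T$. Here $C$ may also depend on $\tau$.*

*(b) There is an absolute constant $c>0$ with the following property. If a strategy has regret at most $R\in[1,cT^{1/3}]$ on the uniform instance, then it has regret at least $cT/R^2$ on some instance with $u^*\ge1/4$.*

In particular, a censored strategy can have $\tilde O(\sqrt T)$ regret on every instance together with $\tilde O(T^{1/4})$ regret under Assumptions 2 and 3($\beta$) for $\beta\ge3/2$. The exponent $1/4$ cannot be lowered if the first bound is to hold uniformly over $u^*\ge1/4$.

# Supplementary Material

**Outline.** Appendix A proves the lemmas of Section 2. Appendix B analyzes the components of the algorithm. Appendix C proves the upper bounds, and Appendix D the lower bounds.

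**Notation.**

- Let $s=v-b^*$. Since $u^*=sq^*$, both $s$ and $q^*$ lie in $[u^*,1]$.
- In Appendices B and C, $T$ exceeds a threshold that depends on the same parameters as $C$. Smaller horizons are covered by $R_T\le2T$. Every block has $\eta\le1/\Lambda$, so terms that vanish with $\eta$ are $o(1)$ uniformly over blocks.
- Let $b^\circ=\lceil Tb^*\rceil/T$. Then $U(b^\circ)\ge(s-1/T)q^*$, so $G(b^\circ)\le1/T$.
- The *cost* of a set of rounds is the sum of their gaps.

## A Properties of the Utility

**Proof of Lemma 1.** Suppose that Assumption 1 holds. The extension of $\log F$ to $[0,\infty)$ is still concave. Take $b$ with $F(b)>0$. For small $t>0$, concavity and the optimality of $b^*$ give
$$t\log\frac{F(b)}{q^*}\le\log\frac{F(b^*+t(b-b^*))}{q^*}\le-\log\Big(1-\frac{t(b-b^*)}s\Big).$$
Dividing by $t$ and letting $t\to0$ yields
$$\log(F(b)/q^*)\le(b-b^*)/s.\tag{1}$$
With $y=F(b)/q^*$, it follows that $U(b)/u^*\le y-y\log y$. This also holds for $y=0$. The function $1-y+y\log y$ and its derivative vanish at $1$, and its second derivative is at least $q^*$ on $(0,1/q^*]$. Hence
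$$G(b)\ge u^*q^*(y-1)^2/2\ge u^*(F(b)-q^*)^2/2.$$

For the second claim, the identity $G(b)=q^*(b-b^*)+(v-b)(q^*-F(b))$ gives
$$q^*|b-b^*|\le G(b)+|F(b)-q^*|.$$
Now use $G(b)\le2$ and $|F(b)-q^*|\le\sqrt{G(b)/\mu}$. ∎

**Proof of Lemma 2.** By (1) and concavity, $\log F(b+h)-\log F(b)\le h/s$. Thus $F(b+h)-F(b)\le F(b+h)h/s$, which gives the first claim. Next,
$$\theta=F(b+h)-(v-b)\frac{F(b+h)-F(b)}h .$$
This is at least $F(b+h)(b-b^*)/s$ if $b\le v$, and at least $q^*$ if $b>v$. In both cases $\theta\ge u^*(b-b^*)$.

If $\theta+h>(u^*)^2/2$, the last claim follows from $G\le2$. Otherwise $b+h-b^*\le s/2$. Then $U(b+h)\ge u^*/2$, and $\log U$ is finite and concave on $[b^*,b+h]$. Therefore
$$G(b)\le u^*\log\frac{u^*}{U(b)}\le u^*\frac{b-b^*}h\log\frac{U(b)}{U(b+h)}\le2(b-b^*)\theta\le\frac{2\theta^2}{u^*}.\qquad∎$$

**Proof of Lemma 3.** Assumption 1 is part of (H). We have $0<b^*\le v$ and $F(b^*)>0$. By continuity, bids slightly below $b^*$ have positive utility, so $u^*>0$. On $[b^*,b^*+\Delta]$, the ratio $F/f$ is nondecreasing and its derivative is bounded above, so it is Lipschitz. It is also bounded away from zero, and $F$ is Lipschitz. Hence $f=F/(F/f)$ is Lipschitz there. ∎

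**Proof of Lemma 4.** We have $f(b^*+z)=a_0+a_1z+O(|z|^{1+\alpha})$. Therefore
$$g(b^*+z)=(sa_0-q^*)-\kappa z+O(|z|^{1+\alpha}),\qquad\kappa=2a_0-sa_1\le C.$$
Also $G(b^*+z)=-\int_0^zg(b^*+x)\,dx$. As $G\ge0$ on both sides of $b^*$, we get $a_0=q^*/s\le1/u^*$. The three inequalities follow. Lemma 1 gives $G(b^*+z)\ge cz^2$, so $\kappa\ge c$. ∎

## B Preliminary Results

### B.1 Concentration inequalities

We use Bernstein's inequality in the following form. If $|Z|\le K$, the mean of $m$ independent copies of $Z$ is within $\sqrt{2\eta\,\mathbb EZ^2}+K\eta$ of $\mathbb EZ$, with probability at least $1-2e^{-\Lambda}$.

The functions $\sqrt{2i+1}\,P_i(1-2x)$ are orthonormal on $[0,1]$, and $|P_i|\le P_i(1)=1$ on $[-1,1]$. Hence, for every polynomial $Q$ of degree less than $k$,
$$\int_0^1K_kQ=Q(0),\qquad\|K_k\|_1\le\|K_k\|_2=k,\qquad\|K_k\|_\infty\le k^2.\tag{2}$$

For a block $(b,m)$, let $\mathcal X=\mathcal B\cup\{b+h,b+2h\}$. Let $Z_w=w^{-1}K_{k(w)}((M-b)/w)$, where $M\sim F$ and $b$ is held fixed. Let $\mathcal E$ be the event that every completed block satisfies:

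- (E1) $|\hat v-v|\le\sqrt{\Lambda/N}$ if $N\ge1$, and $\|\hat F-F\|_\infty\le\sqrt\eta$.
- (E2) $|\hat p-p|\le\sqrt{2p\eta}+\eta$ for all $x<y$ in $\mathcal X$, where $p=F(y)-F(x)$ and $\hat p=\hat F(y)-\hat F(x)$.
- (E3) $|\hat f_w-\mathbb EZ_w|\le\sqrt{2\eta\,\mathbb EZ_w^2}+\sigma_w^2$ for all $w\in\mathcal W$.

Given the past, a block has a fixed bid and length and uses fresh samples. For (E1), apply Hoeffding's inequality conditionally on the opposing bids, and the DKW inequality $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2mx^2}$ (Massart, 1990). For (E2) and (E3), apply Bernstein's inequality.

Each inequality fails with probability at most $2T^{-4}$. There are $O(T^2)$ of them per block and at most $T$ blocks. So $\mathbb P(\mathcal E^c)=O(1/T)$, and $\mathcal E^c$ contributes $O(1)$ to the regret. **We work on $\mathcal E$ until the end of Appendix C.**

### B.2 Pilot and comparisons

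**Lemma 10.** *We have $|\hat u-u^*|\le3\Lambda^{-3/2}$, $G(b_0)\le5\Lambda^{-3/2}$ and $\underline b\le b^\circ$. Every completed block after the pilot has $N\ge u^*m/4$. Under the hypotheses of Lemma 4, $|b_0-b^*|\le\Lambda^{-1/2}$ and $\hat\kappa=\kappa+o(1)$.*

*Proof.* By (E1), $|\tilde U-U|\le2\Lambda^{-3/2}$ on $[0,1]$. Together with $G(b^\circ)\le1/T$, this gives the first three claims. It also gives $F(\underline b)\ge U(\underline b)\ge u^*/3$. All later bids are at least $\underline b$, so $N/m\ge u^*/3-\sqrt\eta\ge u^*/4$.

Under the hypotheses of Lemma 4, Lemma 1 gives $|b_0-b^*|\le C\Lambda^{-3/4}\le\Lambda^{-1/2}$. The expansion of $G$ then gives $|\hat\kappa-\kappa|\le C\Lambda^{-\alpha/2}+8\Lambda^{-1/2}$. ∎

**Lemma 11.** *In every completed block after the pilot, the following hold.*

*(i) For $x,y\in\mathcal X$,*
$$\big|\hat U(y)-\hat U(x)-U(y)+U(x)\big|\le r(x,y)\le C\big(\sqrt{\eta\,d(x,y)}+\eta\big).$$

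*(ii) Under Assumption 2, $2r(x,y)\le\frac12(G(x)+G(y))+Ch^2$ for $x,y\in\mathcal B$.*

*(iii) If $x\in\mathcal B$ and $G(x)\le h^2$, no point of $\mathcal B$ beats $x$. This applies to $x=b^\circ$.*

*(iv) If $b^\circ$ does not beat $x\in\mathcal B$, then $G(x)\le C\sqrt\eta$. Under Assumption 2, also $G(x)\le Ch^2$.*

*Proof.* Let $x<y$. From (E2), $|\hat p-p|\le p/2+2\eta$. Hence $p\le2\hat p+4\eta$ and $\hat p\le2p+2\eta$. Substituting the first bound in (E2) gives $|\hat p-p|\le2\sqrt{\hat p\eta}+4\eta$. The deviation in (i) equals
$$(\hat v-v)\hat p+(v-x)(\hat p-p)-(y-x)(\hat F(y)-F(y)).\tag{3}$$
The middle term vanishes if $x>1$, and otherwise $|v-x|\le1$. Put $\hat d=y-x+\hat p\le4$. Since $\eta\le\Lambda/N$, the absolute value of (3) is at most
$$(\hat d+2\sqrt{\hat d})\sqrt{\Lambda/N}+4\Lambda/N\le r(x,y).$$
The upper bound on $r$ follows from $N\ge u^*m/4$ and $\hat p\le2p+2\eta$.

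For (ii), part (i) and Lemma 1 give $r(x,y)\le C\sqrt\eta\,(G(x)^{1/4}+G(y)^{1/4})+C\eta$. Apply Young's inequality with exponents $4$ and $4/3$, noting that $\eta^{2/3}=h^2$.

For (iii), part (i) gives $\hat U(y)-\hat U(x)\le G(x)+r(x,y)$. Moreover $G(b^\circ)\le1/T\le h^2$, because $m\le T$.

For (iv), the hypothesis gives $G(x)\le1/T+h^2+2r(x,b^\circ)$. Conclude with (i) or (ii). ∎

**Lemma 12.** *(i) The first $n$ rounds of Elim cost at most $2\Lambda^2+C\sqrt{\Lambda n}$. Under Assumption 2, they cost at most $2\Lambda^2+C\Lambda^{2/3}n^{1/3}$.*

*(ii) Let $\nu\in\{1/2,2/3\}$. Consider any set of stages in which every passing block $(b,m)$ satisfies $G(b)\le Km^{-\nu}$. Their total cost is at most $C\Lambda^3+CKT^{1-\nu}$.*

*Proof.* We start with (ii). The first block of a stage costs at most $2\Lambda^2$. Block $i\ge1$ is played only if block $i-1$ passed, so it costs at most $2Km_{i-1}^{1-\nu}$. Stage $j$ therefore costs at most $2\Lambda^2+CKm_j^{1-\nu}$. Sum over the $O(\Lambda)$ stages, which all have $m_j\le2T$.

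For (i), the bid of Elim starts at most at $b^\circ$. It stays at most $b^\circ$ by Lemma 11(iii). Hence each updated bid is not beaten by $b^\circ$ in the preceding block. Lemma 11(iv) bounds its gap, and the same geometric sum over blocks applies. ∎

### B.3 Density estimation

Let $\zeta(\eta)=\eta^{\beta/(2\beta+1)}$ if $1<\beta<\infty$, and $\zeta(\eta)=\sqrt\eta\log(1/\eta)$ if $\beta=\infty$. In both cases, for small $\eta$,
$$\sqrt\eta\le\zeta(\eta)\le\sqrt2\,\zeta(\eta/2),\qquad\zeta(\eta)=o(\eta^{1/3}).\tag{4}$$

**Lemma 13.** *Under the hypotheses of Lemma 4, every completed block after the pilot with $|b-b^*|\le h$ satisfies $|\hat f-f(b)|\le C\zeta(\eta)$.*

*Proof.* Let $c_0$ be a small constant. Set $\bar w=c_0\eta^{1/(2\beta+1)}$, so that $\bar w=c_0$ when $\beta=\infty$. Since $\beta>1$, we have $\bar w\ge2h$ for large $T$. Choose $w^*\in\mathcal W\cap[\bar w/2,\bar w]$. We show that $f(b)\in I_w$ for every $w\in\mathcal W$ with $w\le w^*$.

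*Fluctuation.* We have $[b,b+w]\subset[b^*-2w,b^*+2w]$. For small $c_0$, Lemma 4 gives $f\le2/u^*$ on this interval. By (2), $\mathbb EZ_w^2\le2k^2/(u^*w)$. Also $\sigma_w\le\lceil\log_2(1/\eta)\rceil\eta^{1/3}\le1$. Thus (E3) gives
$$|\hat f_w-\mathbb EZ_w|\le3\sigma_w/\sqrt{u^*}.$$

*Bias.* Let $Q(z)=\sum_{i<\min(k,\beta)}a_iz^i$ and $\delta_w=\sup_{|z|\le2w}|f(b^*+z)-Q(z)|$. By (2),
$$|\mathbb EZ_w-f(b)|\le(k+1)\delta_w.$$
The choice of $k$ ensures $w^k\le\eta$. If $\beta<\infty$, then
$$\delta_w\le Cw^{\min(k,\beta)}\le C\eta+Cc_0^{\beta+1/2}\sqrt{\eta/w},$$
with $C$ independent of $c_0$. If $\beta=\infty$, take $c_0\le(\rho/2)^4$. Then
$$\delta_w\le2L(2w/\rho)^k\le2Lw^{3k/4}\le2L\eta^{3/4}.$$
In both cases $\delta_w\le\frac12\sqrt{\eta/w}$ for small $c_0$ and large $T$. The bias is then at most $\sigma_w$.

*Selection.* By Lemma 10, the total error is at most $4\sigma_w/\sqrt{u^*}\le5\sigma_w/\sqrt{\hat u}$. So $f(b)\in I_w$ for all $w\le w^*$, and the selected bandwidth is at least $w^*$. Both $\hat f$ and $f(b)$ then belong to $I_{w^*}$, which gives $|\hat f-f(b)|\le C\sigma_{w^*}$. Finally, $k(w^*)\le2\beta+2$ if $\beta<\infty$, and $k(w^*)\le C\log(1/\eta)$ if $\beta=\infty$. Hence $\sigma_{w^*}\le C\zeta(\eta)$. ∎

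## C Upper Bounds

The pilot costs at most $4\Lambda^4$, which is within every bound claimed.

### C.1 Proof of Theorem 6(a) and (b)

Assumption 2 holds by Lemma 1. So Elim costs at most $C\Lambda^{2/3}T^{1/3}$, whenever it is started. It remains to bound the gap of a passing block $(b,m)$.

If $b<b^*$, then $b\le b^\circ$. Test (T1) and Lemma 11(iv) give $G(b)\le Ch^2$.

Suppose that $b\ge b^*$, and let $D_i=U(b)-U(b+ih)$. By Lemma 2, $d(b,b+2h)\le Ch$. Since $\sqrt{\eta h}=h^2$, Lemma 11(i) gives
$$|\hat D_i-D_i|\le r_i\le Ch^2\qquad(i=1,2).\tag{5}$$
By (T2), $D_1\le C\Lambda^{1/6}h^2$. Lemma 2 then yields
$$G(b)\le C\Lambda^{1/3}h^2=C\Lambda m^{-2/3},\qquad b-b^*\le C\Lambda^{1/6}h\le C\Lambda^{-1/6}.\tag{6}$$
Lemma 12(ii) with $K=C\Lambda$ and $\nu=2/3$ proves (a).

For (b), the second bound in (6) shows that $[b,b+2h]\subset[b^*,b^*+\rho]$. On this interval $f$ is $L$-Lipschitz and at most $1/u^*$, so $U'$ is $C$-Lipschitz. Hence $|D_2-2D_1|\le Ch^2$. Test (T3) and (5) give $4D_1-D_2\le Ch^2$. Adding the two bounds gives $D_1\le Ch^2$. By Lemma 2,
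$$G(b)\le Ch^2=C\Lambda^{2/3}m^{-2/3}.$$
Lemma 12(ii) now proves (b). ∎

### C.2 Proof of Theorem 6(c) and (d)

By Lemma 10, $\hat u>0$ and $\hat\kappa>0$. Let $e_j=|b_j-b^*|$ and $\eta_j=\Lambda/m_j$.

**One step.** Suppose that stage $j$ is completed and that $e_j\le\eta_j^{1/3}$. Lemmas 10 and 13, together with (E1) and (4), give
$$\big|(\hat v-b_j)\hat f-\hat F(b_j)-g(b_j)\big|\le C\zeta(\eta_j).$$
By Lemmas 4 and 10,
$$|b_j+g(b_j)/\hat\kappa-b^*|\le\big(|1-\kappa/\hat\kappa|+Ce_j^\alpha\big)e_j\le e_j/2 .$$
Since $\underline b\le b^*+1/T$, moving to the nearest point of $\mathcal B\cap[\underline b,1]$ adds at most $2/T\le2\zeta(\eta_j)$ to the error. Thus, for a constant $C_1\ge1$,
$$e_{j+1}\le e_j/2+C_1\zeta(\eta_j).\tag{7}$$

**Induction.** We claim that every stage that is started satisfies
$$e_j\le5C_1\zeta(\eta_j).\tag{8}$$
For $j=0$, Lemma 10 gives $e_0\le\sqrt{\eta_0}$. If (8) holds for $j$, then $e_j\le\eta_j^{1/3}$ for large $T$, by (4). So (7) applies and gives
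$$e_{j+1}\le\tfrac72C_1\zeta(\eta_j)\le\tfrac72\sqrt2\,C_1\zeta(\eta_{j+1})\le5C_1\zeta(\eta_{j+1}).$$

**No test fails.** Every block of stage $j$ has $h\ge\eta_j^{1/3}$. By (4) and (8), $e_j=o(h)$ uniformly. Lemma 4 gives
$$G(b_j)=o(h^2),\qquad D_i=G(b_j+ih)-G(b_j)=\kappa i^2h^2/2+o(h^2).$$
Hence (T1) holds by Lemma 11(iii). The density is bounded near $b^*$, so (5) holds here too. Then $\hat D_1\le Ch^2\le\Lambda^{1/6}h^2$, which is (T2). Finally, $4D_1-D_2=o(h^2)$ and (5) give (T3). Elim is therefore never started.

**Summation.** Stage $j$ lasts fewer than $2m_j$ rounds, and $G(b_j)\le Ce_j^2$. The stages cost at most
$$C\sum_{j:\,m_j\le2T}m_j\,\zeta(\eta_j)^2 .$$
For finite $\beta$, the summand is $\Lambda^{2\beta/(2\beta+1)}m_j^{1/(2\beta+1)}$, and the geometric sum gives (c). For $\beta=\infty$, there are $O(\Lambda)$ summands, each equal to $\Lambda\log^2(1/\eta_j)\le C\Lambda^3$. This gives (d). ∎

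### C.3 Proof of Theorem 8

The proofs above are unchanged, because Lemma 11(iii) covers all $y\in\mathcal B$. The bid of a passing block is now never beaten by $b^\circ$. Lemma 11(iv) bounds its gap by $C\sqrt{\Lambda/m}$ in general, and by $C(\Lambda/m)^{2/3}$ under Assumption 2. Both new bounds follow from Lemma 12. ∎

### C.4 Proof of Theorem 9(a)

After the pilot, run Elim until it first completes a block of length $n\ge T^{3\tau}$. For large $T$, this takes at most $4T^{3\tau}$ rounds. Denote the bid and the statistics of that block by $b_{\rm ref}$, $\hat U_{\rm ref}$ and $r_{\rm ref}$. Recall that $b_{\rm ref}\le b^\circ$.

Then continue with NewtonBid1, adding one test before each stage $j$. A failure again triggers a permanent switch to Elim.

- (T4) Either $b_j\le b_{\rm ref}$, or every $y\in\mathcal B\cap[b_{\rm ref},1]$ satisfies
$$\hat U_{\rm ref}(y)-\hat U_{\rm ref}(b_j)+r_{\rm ref}(b_j,y)\le\Lambda\min(n,m_j)^{-2/3}.$$

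**Arbitrary instances.** The runs of Elim cost at most $C\sqrt{\Lambda T}$. So do the stages with $b_j\le b_{\rm ref}$, by (T1), Lemma 11(iv) and Lemma 12(ii). In any other stage that is played, (T4) with $y=b^\circ$ and Lemma 11(i) give
$$G(b_j)\le1/T+\Lambda n^{-2/3}+\Lambda m_j^{-2/3}.$$
These stages cost at most $1+\Lambda T^{1-2\tau}+C\Lambda T^{1/3}$. The first claim follows, since $\tau\le1/4$.

**Regular instances.** Under Assumption 2, the initial run of Elim costs at most $C\Lambda^{2/3}T^\tau$. The argument of C.1 allows a switch to Elim at any time, so it still applies.

In the setting of C.2, we have $G(b_j)\le\eta_j^{2/3}$. By Lemma 11(i) and (ii), the left side of (T4) is at most
$$G(b_j)-G(y)+2r_{\rm ref}(b_j,y)\le\tfrac32G(b_j)+C(\Lambda/n)^{2/3}\le C\Lambda^{2/3}\min(n,m_j)^{-2/3}.$$
So (T4) never fails for large $T$, and C.2 applies. ∎

## D Lower Bounds

### D.1 Proof of Theorem 5

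Let $n=t-1$, $h=n^{-1/3}$ and $E_n=\hat F_t-F$. We use the standard limit of the local empirical process (see Kim and Pollard, 1990). If $F$ has a density near $b^*$ that is continuous and positive at $b^*$, then
$$x\mapsto n^{2/3}\big(E_n(b^*+xh)-E_n(b^*)\big)$$
converges in law, uniformly on compact sets, to $\sqrt{f(b^*)}\,W$. Here $W$ is a standard two-sided Brownian motion. In our case $f(b^*)=q^*/s>0$.

Let $\check U(b)=(v-b)\hat F_t(b)$. As in (3),
$$\check U(y)-\check U(b^*)=-G(y)+s\big(E_n(y)-E_n(b^*)\big)-(y-b^*)E_n(y).$$
For $|y-b^*|\le2h$, the last term is uniformly $O_{\mathbb P}(n^{-5/6})$. By Lemma 4, the process $n^{2/3}(\check U(b^*+xh)-\check U(b^*))$ converges in law on $[-1,2]$ to
$$Y(x)=s\sqrt{f(b^*)}\,W(x)-\kappa x^2/2 .$$
The increment $Y(2)-Y(1)$ is a nondegenerate Gaussian variable, independent of $Y$ on $[-1,1]$. So the event $Y(2)>\sup_{|x|\le1}Y(x)$ has probability $p_0>0$. By the portmanteau theorem, for large $t$ the event
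$$\check U(b^*+2h)>\sup_{|b-b^*|\le h}\check U(b)\tag{9}$$
has probability at least $p_0/2$.

The successive observed values are i.i.d. Hoeffding's inequality and a union bound over $N_t$ give $\hat V_t+\epsilon_t\ge v$ with probability at least $1-n^{1-\gamma}$. On this event, the function maximized by UCBid1+ is $\check U$ plus a nondecreasing function. So (9) forces $|B_t-b^*|>h$. By Lemma 1, $\mathbb EG(B_t)\ge cp_0t^{-2/3}$ for all large $t$. Summing over $t$ concludes the proof. ∎

### D.2 Proof of Theorem 7

Let $V_t\equiv1$ and $F_0(b)=b$, so that $G_0(1/2+z)=z^2$. Fix a $C^\infty$ function $\Psi$ supported in $(-1,1)$, with $\Psi(x)=x$ for $|x|\le1/2$. For $0<w\le1/2$, define
$$F_1(b)=b+\vartheta w^{\beta+1}\Psi\Big(\frac{b-1/2}w\Big),\qquad\delta=\vartheta w^\beta .$$
Choose $\vartheta\in(0,1/4]$, depending only on $\Psi$, so that $f_1=F_1'$ satisfies
$$|f_1-1|\le\tfrac14,\qquad|f_1'|\le\tfrac14,\qquad\int(f_1-1)^2\le w^{2\beta+1}.\tag{10}$$

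**The two instances belong to the class.** By (10), $F_1$ is a CDF, $F_1f_1'<f_1^2$, and $U_1''=-2f_1+(1-b)f_1'\le-1$. For $|z|\le w/2$,
$$U_1(1/2+z)=(1/2-z)\big(1/2+(1+\delta)z\big).$$
The optimal bid is therefore $1/2+z_1$, where $z_1=\delta/(4(1+\delta))\in[\delta/5,\delta/4]$. Also $u^*\ge U_1(1/2)=1/4$. The derivative of $b+F_1/f_1$ is at most $3$, so (H) holds.

Let $\ell=\lceil\beta\rceil-1$. By scaling, the derivatives of $f_1$ up to order $\ell$ are bounded independently of $w$, and so is the $(\beta-\ell)$-Hölder constant of $f_1^{(\ell)}$. By Taylor's formula, $F_0$ and $F_1$ belong to $\mathcal C_\beta(L)$ for some $L$ that depends only on $\beta$ and $\Psi$.

**Reduction to testing.** Let $\mathbb P_0,\mathbb P_1$ be the laws of the interaction, and $R_T^0,R_T^1$ the regrets. Let $A$ be the event that at least $T/2$ bids are at least $1/2+\delta/10$. Since $G_1(1/2+z)\ge(z-z_1)^2/2$,
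$$R_T^0\ge\frac{T\delta^2}{200}\mathbb P_0(A),\qquad R_T^1\ge\frac{T\delta^2}{400}\mathbb P_1(A^c).\tag{11}$$
Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (10), we get $\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le Tw^{2\beta+1}$.

For the first claim, choose $w$ with $Tw^{2\beta+1}=1/2$. Pinsker's inequality gives $\mathbb P_0(A)+\mathbb P_1(A^c)\ge1/2$. Since $T\delta^2$ is of order $T^{1/(2\beta+1)}$, the claim follows from (11).

For the second claim, let $\xi=1/(2\beta+1)-\tau$ and choose $w$ with $Tw^{2\beta+1}=(\xi/4)\log T$. Then $T\delta^2$ is of order $T^{1/(2\beta+1)}(\log T)^{2\beta/(2\beta+1)}$. By (11), $\mathbb P_0(A)\le T^{-\xi}$ for large $T$. The data processing inequality gives
$$\frac\xi4\log T\ge\mathrm{KL}(\mathbb P_1,\mathbb P_0)\ge\mathbb P_1(A)\,\xi\log T-\log2 .$$
Thus $\mathbb P_1(A)\le1/2$ for large $T$, and $R_T^1\ge T\delta^2/800$. ∎

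### D.3 Proof of Theorem 9(b)

Let $V_t\equiv1$, $F_0(b)=b$, $\delta=1/(1600R)$ and
$$F_1(b)=b+10\delta\,\big(\delta-|b-\tfrac12+2\delta|\big)_+ .$$
This is a CDF that agrees with $F_0$ on $[1/2-\delta,1]$. Moreover,
$$U_1(1/2-2\delta)=(1/2+2\delta)(1/2-2\delta+10\delta^2)\ge1/4+\delta^2 .$$
So every bid $b\ge1/2-\delta$ has gap at least $\delta^2$ under $F_1$. Its censored feedback has the same law under $F_0$ and $F_1$.

Let $S$ count the bids below $1/2-\delta$. Each has gap at least $\delta^2$ under $F_0$, so $\mathbb E_0S\le R/\delta^2$. Also $\mathrm{KL}(F_0,F_1)=-\delta\log(1-100\delta^2)\le200\delta^3$. The chain rule and data processing give
$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le200\delta^3\,\mathbb E_0S\le200\delta R=1/8 .$$
For $R\le cT^{1/3}$ with $c$ small, Markov's inequality gives $\mathbb P_0(S\ge T/2)\le2R/(\delta^2T)\le1/4$. By Pinsker's inequality, $\mathbb P_1(S\ge T/2)\le1/2$. The regret under $F_1$ is therefore at least $T\delta^2/4\ge cT/R^2$. ∎
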